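# Local-Global MCMC kernels: sharp conditions and the exact limiting rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ex²MCMC sampler alternates a global i-SIR step, based on $N$ candidates, with a local Markov kernel $R$. Samsonov et al. studied its $V$-geometric ergodicity when $R$ has drift coefficient $\beta$ and the importance weights are locally bounded with finite variance. Their bound on the rate exceeds $(1+\beta)/2$ for every $N$. We remove the variance condition and show that the rate $\beta$ itself holds once $N$ passes an explicit finite threshold. This rate is optimal under the drift condition. With no drift assumption, we give a necessary and sufficient condition for $V$-geometric ergodicity and find the exact limit of the convergence rate as $N\to\infty$. We also prove that geometric ergodicity never depends on $N$. For positive reversible local kernels, we determine the spectral gap at every $N$ up to a factor equal to the mean acceptance probability of i-SIR.

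## 1 Introduction

Let $\pi$ be a probability distribution on $(\mathbb X,\mathcal X)$ that we wish to sample, and let $\lambda$ be a tractable approximation of it. A Markov chain that draws its candidates from $\lambda$ can cross the state space in one step. It stalls, however, where the weight $w=\mathrm d\pi/\mathrm d\lambda$ is large. Iterated sampling importance resampling (i-SIR), for instance, is not geometrically ergodic when $w$ is essentially unbounded [1, 3]. Local moves can carry the chain out of such regions.

Samsonov, Lagutin, Gabrié, Durmus, Naumov and Moulines [15] analyzed this combination, which they call Ex²MCMC. Their main result (Theorem 2 there) gives $V$-geometric ergodicity for a local kernel with a unique invariant law and a drift condition with coefficient $\beta<1$. It requires $w$ to be bounded on all sublevel sets of $V$, and $\lambda(w^2)<\infty$. Its proof also uses $N\ge3$ and $\lambda(V)<\infty$. This leaves open which of these conditions are needed, and how fast the sampler can be made by adding candidates. We answer both questions.

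**Contributions.**

- We prove $V$-geometric ergodicity for every $N\ge 2$ without a moment condition on $w$. Above a finite threshold on $N$, the distance to $\pi$ after $k$ steps from $x$ is at most $\{1+\pi(V)\}V(x)\beta^k$ (Theorem 3).
- We characterize $V$-geometric ergodicity and identify a number $\rho_\star$ that is both a lower bound on the rate for every $N$ and its limit as $N\to\infty$ (Theorem 4).
- With no assumption beyond invariance, we give a criterion for geometric ergodicity that does not involve $N$ (Theorem 5). The condition $\lambda(V)<\infty$, which the printed statement in [15] omits, cannot be dropped from that statement or from Theorem 3 (Proposition 6).
- For positive reversible $R$, we prove two-sided bounds on the spectral gap at finite $N$ (Theorem 7).

**Notations.** For measurable $V:\mathbb X\to[1,\infty)$ and a signed measure $\mu$, let $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|$. For a kernel $T$, set
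$$\|T\|_V=\sup_x\frac{\|T(x,\cdot)\|_V}{V(x)},\qquad \rho_V(T)=\lim_k\|T^k\|_V^{1/k}=\inf_k\|T^k\|_V^{1/k},$$
the latter when $\|T\|_V<\infty$. If $T\ge0$, then $\|T\|_V=\sup TV/V$. We write $\Pi(x,\cdot)=\pi$. A function placed next to a kernel acts by multiplication. The letter $C$ denotes finite constants.

## 2 Explore-Exploit samplers

Throughout, $\pi=w\lambda$ with $w:\mathbb X\to(0,\infty)$, so that $\lambda(w)=1$. The algorithm does not use this normalization. The local kernel $R$ satisfies $\pi R=\pi$ and need not be irreducible.

### 2.1 Accepted and rejected moves of i-SIR

From the state $x$, i-SIR draws $N-1\ge1$ independent candidates from $\lambda$. It then selects one of them, or $x$, with probability proportional to $w$. Let $S_n$ be the total weight of $n$ independent candidates, with $S_0=0$. By symmetry among the candidates, the kernel is $P_N(x,\cdot)=r_N(x)\delta_x+A_N(x,\cdot)$, where
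$$r_N(x)=\mathbb E\Big[\frac{w(x)}{w(x)+S_{N-1}}\Big],\qquad A_N(x,\mathrm dy)=\mathbb E\Big[\frac{N-1}{w(x)+w(y)+S_{N-2}}\Big]\pi(\mathrm dy).\tag{1}$$

Let $\alpha_N=1-r_N$ be the acceptance probability and $\varepsilon_N=\pi(r_N)$ the mean rejection probability. We write $r_N[u]$ and $\alpha_N[u]$ for the values at weight $u$. Note that $r_N[u]\in(0,1)$ increases to $1$ as $u\to\infty$ and decreases to $0$ as $N\to\infty$.

Define $s>0$ by $\pi(e^{-sw})=1/2$, and set
$$q=\lambda(e^{-sw})<1,\qquad \tau_N=\frac{(N-1)q^{N-2}}{1-q^{N-1}}.$$
The next lemma says that, conditionally on acceptance, the new state has a law close to $\pi$, uniformly in the starting point.

**Lemma 1.** *For all $N\ge2$, $x\in\mathbb X$, $u>0$ and measurable $f\ge0$,*
$$\pi(\alpha_Nf)\le\frac{A_Nf(x)}{\alpha_N(x)}\le(1+2\varepsilon_N)\pi(f)+\tau_N\lambda(f),\tag{2}$$
$$\frac{u}{u+N-1}\le r_N[u]\le\frac{2u}{2u+N-1}+q^{N-1}.\tag{3}$$

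The proof is in Appendix A.

### 2.2 Coupling with local kernels

The Ex²MCMC kernel is $K_N=P_NR$.

**Definition 2.** The kernel $K_N$ is *$V$-geometrically ergodic* if $\pi(V)<\infty$ and there are $C<\infty$ and $\rho<1$ with $\|K_N^k-\Pi\|_V\le C\rho^k$ for all $k$. It is *geometrically ergodic* if this holds for some $V:\mathbb X\to[1,\infty)$.

We use the following assumptions.

**A1.** $\pi(V)<\infty$, $\lambda(V)<\infty$ and $\|R\|_V<\infty$.

**A2.** There are $\beta\in(0,1)$ and $b,t\in(0,\infty)$ such that $RV\le\beta V+b\,\mathbb 1_{\{w\le t\}}$.

The hypotheses of [15] imply A2: take for $t$ the supremum of $w$ on a single sublevel set of $V$. Under A2, assumption A1 reduces to $\lambda(V)<\infty$. Indeed, $\pi(V\wedge n)\le\pi(\{\beta^kV+b/(1-\beta)\}\wedge n)$ by invariance and Jensen's inequality. Letting $k\to\infty$ and then $n\to\infty$ gives $\pi(V)\le b/(1-\beta)$.

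For $\theta\in(0,1]$ and $f\ge0$, put
$$h_N=r_N+|\alpha_N-\theta|,\qquad \delta_N=1-\pi(h_N),\qquad \Delta_N(f)=\pi(h_Nf)+2\varepsilon_N\pi(f)+\tau_N\lambda(f).$$
Call $\theta$ *admissible* if $\delta_N>0$. Every small enough $\theta$ is admissible, because $\delta_N/\theta=2\pi(1\wedge\alpha_N/\theta)-1\to1$ as $\theta\to0$. For $\theta=1$ we have $h_N=2r_N$ and $\delta_N=1-2\varepsilon_N$.

**Theorem 3.** *Assume A1 and A2. Let $N\ge2$, let $\theta$ be admissible, and set*
$$c_N=\frac1{\delta_N}\Big(\frac{b\,r_N[t]}{\alpha_N[t]}+\Delta_N(RV)-\beta\Big)_+,\qquad \kappa_N=\frac{\beta+c_N}{1+c_N}<1 .$$
*Then, for all $x\in\mathbb X$ and $k\in\mathbb N$,*
$$\|K_N^k(x,\cdot)-\pi\|_V\le\{1+\max(\pi(V),c_N)\}\,V(x)\,\kappa_N^k.\tag{4}$$
*Moreover, every sufficiently large $N$ satisfies*
$$\frac{b\,r_N[t]}{\alpha_N[t]}+2\pi(r_NRV)+2\varepsilon_N\pi(V)+\tau_N\lambda(RV)\le\beta,\tag{5}$$
*and (5) implies*
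$$\|K_N^k(x,\cdot)-\pi\|_V\le\{1+\pi(V)\}\,V(x)\,\beta^k.\tag{6}$$

Condition (5) can be checked with (3). For comparison, the rate $\tilde\kappa$ in [15] is given by
$$\log\tilde\kappa=\frac{\log(1-\epsilon)\,\log\bar\beta}{\log(1-\epsilon)+\log\bar\beta-\log\bar b},\qquad \bar\beta=\frac{1+\beta}2,$$
with $\epsilon\in(0,1)$ and $\bar b\ge1$. Thus $\tilde\kappa>(1+\beta)/2$ for every $N$. Below the threshold (5), Theorem 3 weakens the hypotheses, but we do not claim that $\kappa_N$ is always smaller than $\tilde\kappa$.

We now drop the drift condition and study the exact rate $\rho_N=\rho_V(K_N-\Pi)$. It is governed by two killed versions of the local kernel,
$$Q_N=r_NR,\qquad R_t=\mathbb 1_{\{w>t\}}\,R\,\mathbb 1_{\{w>t\}}.$$
The first is killed when a global move is accepted, and the second when the weight falls to $t$ or below. Since $R_t$ decreases in $t$, we may define
$$\rho_\star=\lim_{t\to\infty}\rho_V(R_t).$$

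**Theorem 4.** *Assume A1.*

1. *For each $N\ge2$, $K_N$ is $V$-geometrically ergodic if and only if $\rho_V(Q_N)<1$.*
2. *For all $N\ge2$ and $k\ge1$, $\|K_N^k-\Pi\|_V\ge\rho_\star^k$.*
3. *$\lim_{N\to\infty}\rho_N=\inf_{N\ge2}\rho_N=\rho_\star$.*

*In particular, $K_N$ is $V$-geometrically ergodic for all large $N$ if $\rho_\star<1$, and for no $N$ otherwise.*

If $V$ is not prescribed, the number of candidates plays no role and A1 is not needed.

**Theorem 5.** *For any $\pi$-invariant Markov kernel $R$, the following are equivalent.*

- *(a) $K_N$ is geometrically ergodic for some $N\ge2$.*
- *(b) $K_N$ is geometrically ergodic for every $N\ge2$.*
- *(c) There are $V:\mathbb X\to[1,\infty)$, $\beta<1$ and $t<\infty$ such that $\pi(V)<\infty$, $\|K_2\|_V<\infty$, and $RV\le\beta V$ on $\{w>t\}$.*

A drift of the local kernel on the region of large weights is therefore necessary. The requirement $\|K_2\|_V<\infty$ holds under A1, because $K_2V\le RV+\lambda(RV)$. Some requirement of this kind is unavoidable.

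**Proposition 6.** *There are a countable space, an irreducible aperiodic kernel $R$, a function $V$ with finite sublevel sets, and a proposal $\lambda$ such that*
$$RV\le V/2+2\cdot\mathbb 1_{\{V=1\}},\qquad \sup w/V<\infty,\qquad\lambda(w^2)<\infty,$$
*while $K_N$ is not geometrically ergodic for any $N\ge2$.*

This example meets the hypotheses printed in [15, Theorem 2] and has $\lambda(V)=\infty$. That theorem should thus be read with the condition $\lambda(V)<\infty$, which is assumed in the drift lemma of its Appendix B.2.

The proofs for this subsection are in Appendix B.

## 3 Reversible local kernels

Suppose that $L^2(\pi)$ contains nonconstant functions and that $R$ is a self-adjoint, positive semidefinite operator on it. This covers lazy reversible kernels, and any even number of steps of a reversible kernel.

Let $1-\mathrm{Gap}_N$ be the spectral radius of $K_N$ on the centered functions of $L^2(\pi)$. Let $1-g_N$ be the spectral radius of $Q_N$ on $L^2(\pi)$. With $\mathcal E_R(f)=\langle f,(I-R)f\rangle_\pi$, define
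$$\Lambda_N=\inf\{\mathcal E_R(f)+\pi(\alpha_Nf^2):\ \pi(f^2)=1\}.$$

**Theorem 7.** *For every $N\ge2$,*
$$(1-\varepsilon_N)\,g_N\le\mathrm{Gap}_N\le\frac{g_N}{1-\varepsilon_N},\qquad \frac{\Lambda_N}2\le g_N\le3\Lambda_N.$$

No drift or moment condition is involved. The upper bound on $\mathrm{Gap}_N$ is attained for $R=\Pi$. Since $\varepsilon_N\to0$ does not depend on $R$, the gaps $\mathrm{Gap}_N$ and $g_N$ are asymptotically equivalent uniformly over all such local kernels. The proof is in Appendix D.

## 4 Related work

The closest work is [15]. Cao et al. [4] use its drift and variance hypotheses for a likelihood-free sampler. Gabrié et al. [7] combine local moves with normalizing flows.

For i-SIR alone, Andrieu, Lee and Vihola [1] showed that bounded weights characterize uniform ergodicity. Bertholom, Douc and Roueff [3] use the representation (1) and show that, for diffuse targets and bounded weights, the exact rate is the essential supremum of $r_N$. This is the spectral radius of $Q_N$ on $L^2(\pi)$ when $R=I$. Laitinen and Vihola [10] approximate $P_N$ by $(1-\varepsilon_N)\Pi+\varepsilon_NI$ for bounded weights. Lemma 1 is a state-dependent counterpart for arbitrary weights. Polynomial rates for independence samplers with unbounded weights are given in [5].

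Drift coefficients are known to control the *essential* spectral radius under compactness conditions [9, 16]. The number $\rho_\star$ is analogous to the tail quantities of Wu [16], with the sets $\{w\le t\}$ in place of compact sets. Theorems 3 and 4 concern the full spectral radius. The drift coefficient is also known to bound the rate for stochastically ordered chains [11] and for positive reversible chains [2], when the drift is towards an atom. Theorem 3 needs no order, reversibility or atom.

Several tools below are classical. We represent weighted selection by exponential clocks; see, for example, [12]. Subtracting a rank-one kernel is the idea behind Nummelin's splitting [13] and Wielandt's deflation. Tuning the weight function $V+c$ is the device of Hairer and Mattingly [8]. The drift calculations in Appendix C follow the approaches of [14] and [6].

## 5 Examples

**The rate $\beta$ is optimal.** On $\{0,1,\dots\}$, let $R(i,i-1)=1$ for $i\ge1$ and $R(0,i)=(1-\beta^2)\beta^{2i}$ for $i\ge0$. Then $\pi(i)\propto\beta^{2i}$. With $V(i)=\beta^{-i}$ and $w(i)\propto i+1$, A1 and A2 hold. For any $t$ and $k$, we have $R_t^kV(i)=\beta^kV(i)$ for large $i$. Hence $\rho_N\ge\rho_\star\ge\beta$ for all $N$, and $\rho_N=\beta$ whenever (5) holds.

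**Random walk Metropolis.** In the next two examples, $\mathbb X=\mathbb R^d$ and $V(x)=\exp(\eta|x|^2)$.

**Proposition 8.** *Let $\pi=\mathcal N(0,I_d)$, $\lambda=\mathcal N(0,\sigma^2I_d)$ with $\sigma^2<1$, and $\eta\in(0,1/2)$. Let $R$ be a random walk Metropolis step with isotropic Gaussian increments. Then $1/2\le\rho_N<1$ for all $N\ge2$, and $\rho_N\to1/2$.*

For $\sigma^2\le1/2$ the weights have infinite variance, so [15] does not apply.

**Metropolis-adjusted Langevin (MALA).**

**Proposition 9.** *Let $\pi\propto e^{-U}$, where $U$ is $C^2$, $\nabla U(0)=0$, $\|\nabla^2U\|\le L$, and $\nabla^2U\succeq mI_d$ outside a ball, with $m>0$. Let $R$ be one MALA step of size $\gamma\in(0,m/(2L^2)]$. Suppose that $w$ is locally bounded and that $\lambda(V)<\infty$ for some $\eta\in(0,m/8]$.*

*Then A1 holds, and A2 holds for every $\beta\in(0,1)$, so that $\rho_N\to0$. If also $w\le CV^p$ for some $p>0$, then $\rho_N=O(N^{-\nu})$ for some $\nu>0$.*

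The bound of [15] stays above $1/2$ in this setting. Both propositions are proved in Appendix C.

## 6 Conclusions and further research directions

With many candidates, Ex²MCMC converges exactly as fast as its local kernel leaves the region of large weights. Finite variance of the weights is irrelevant to geometric ergodicity, whereas a drift on that region is necessary.

The threshold (5) can be exponential in the dimension when $\lambda$ fits $\pi$ poorly. We have not determined the sharp speed at which $\rho_N$ approaches $\rho_\star$, nor treated proposals that are trained during the run.

## A The i-SIR kernel: proof of Lemma 1

Let $\varphi(v)=\lambda(e^{-vw})$ and $\psi(v)=\pi(e^{-vw})=-\varphi'(v)$. Since $\varphi$ decreases from $1$ to $0$, there is a random variable $\Sigma>0$ with $\mathbb P(\Sigma>v)=\varphi(v)^{N-1}$. Its density is $(N-1)\varphi^{N-2}\psi$.

Put $u=w(x)$. Inserting $1/z=\int_0^\infty e^{-vz}\mathrm dv$ in (1) gives
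$$A_Nf(x)=(N-1)\int_0^\infty e^{-vu}\varphi(v)^{N-2}\pi(fe^{-vw})\,\mathrm dv=\mathbb E\Big[e^{-\Sigma u}\,\frac{\pi(fe^{-\Sigma w})}{\psi(\Sigma)}\Big].\tag{7}$$
Taking $f=1$ shows that $\alpha_N[u]=\mathbb Ee^{-\Sigma u}$, and hence $\mathbb E\psi(\Sigma)=1-\varepsilon_N$.

We use Chebyshev's association inequality: two bounded nonincreasing functions of $\Sigma$ have nonnegative covariance. It gives $\mathbb E[e^{-\Sigma u}e^{-\Sigma w(y)}]\ge\alpha_N(x)\alpha_N(y)$. As $\psi\le1$, the lower bound in (2) follows.

For the upper bound, split (7) at $s$. On $\{\Sigma\le s\}$ we have $\psi(\Sigma)\in[1/2,1]$, so $1/\psi(\Sigma)\le3-2\psi(\Sigma)$. By association again, this part is at most
$$\pi(f)\,\mathbb E[e^{-\Sigma u}\{3-2\psi(\Sigma)\}]\le\alpha_N(x)(1+2\varepsilon_N)\pi(f).$$
The integral over $v>s$ is at most $(N-1)e^{-su}q^{N-2}\pi(f/w)$. Since $\pi(f/w)=\lambda(f)$ and $\alpha_N(x)\ge e^{-su}(1-q^{N-1})$, it is at most $\alpha_N(x)\tau_N\lambda(f)$. This proves (2).

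The lower bound in (3) is Jensen's inequality. For the upper bound, write $r_N[u]=\int_0^\infty ue^{-uv}\varphi(v)^{N-1}\mathrm dv$. Then use $\varphi(v)\le1-v/2\le e^{-v/2}$ for $v\le s$, and $\varphi(v)\le q$ for $v>s$. ∎

## B Proofs of Section 2.2

### B.1 Preparatory lemmas

For $\theta\in(0,1]$, define
$$M_N(x,\mathrm dy)=P_N(x,\mathrm dy)-\alpha_N(x)\alpha_N(y)\pi(\mathrm dy)+\alpha_N(x)|\alpha_N(y)-\theta|\,\pi(\mathrm dy),\qquad T_N=M_NR.$$

**Lemma 10.** *We have $T_N\ge Q_N\ge0$ and $T_N1=1-\delta_N\alpha_N$. If $W\ge0$ satisfies $\pi(W)<\infty$ and $RW<\infty$ everywhere, then*
$$T_NW\le Q_NW+\alpha_N\Delta_N(RW),\qquad T_NW\le K_NW+\pi(W).\tag{8}$$
*If moreover $|f|\le W$ and $\pi(f)=0$, then $|K_Nf|\le T_N|f|$.*

*Proof.* By (2), $A_N(x,\mathrm dy)-\alpha_N(x)\alpha_N(y)\pi(\mathrm dy)$ is a nonnegative measure, so $T_N\ge Q_N$. The formula for $T_N1$ follows from $\delta_N=\pi(\alpha_N-|\alpha_N-\theta|)$. The first inequality in (8) follows from the upper bound in (2), applied to $RW$. The second follows from $|\alpha_N-\theta|-\alpha_N\le1$ and $\pi R=\pi$.

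For the last claim, $K_Nf$ is well defined because $A_N(x,\cdot)\le(N-1)\pi/w(x)$. Since $\pi(Rf)=0$, the value $K_Nf(x)$ is the integral of $Rf$ against
$$P_N(x,\cdot)-\theta\alpha_N(x)\pi=\{P_N(x,\cdot)-\alpha_N(x)\,\alpha_N\pi\}+\alpha_N(x)(\alpha_N-\theta)\pi .$$
The term in braces is nonnegative, so the variation of this signed measure is dominated by $M_N(x,\cdot)$. ∎

Since $K_N$ preserves centered functions, the last claim can be iterated. Under A1, $\|T_N\|_V<\infty$ by (8), and we obtain
$$\|K_N^k(x,\cdot)-\pi\|_V\le T_N^k\{V+\pi(V)\}(x).\tag{9}$$

**Lemma 11.**

1. *If $K_N$ is $V$-geometrically ergodic, then $\rho_V(Q_N)<1$.*
2. *If $\rho_V(Q_N)<\beta_0<1$, there is a function $W$ with $V\le W\le CV$ and $Q_NW\le\beta_0W$.*

*Proof.* Drop the index $N$. The functions $Q^n1$ decrease to a limit $g\ge0$ with $g=Qg$. Hence $\pi(g)=\pi(rRg)=\pi(g)-\pi(\alpha Rg)$. As $\alpha>0$, this forces $\pi(g)=\pi(Rg)=0$. Thus $\pi(Q^n1)\to0$.

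Suppose that $\|K^n-\Pi\|_V\le C\rho^n$. Then $\|Q^n\|_V\le\|K^n\|_V\le C':=C+\pi(V)$. Using $Q\le K$, we get
$$Q^{2n}1\le K^nQ^n1\le\pi(Q^n1)+C\rho^nV,$$
$$Q^{3n}V\le Q^{2n}K^nV\le\pi(V)\,Q^{2n}1+CC'\rho^nV.$$
Therefore $\|Q^{3n}\|_V\to0$, which proves part 1. For part 2, take $W=\sum_{k\ge0}\beta_0^{-k}Q^kV$. ∎

### B.2 Proof of Theorem 3

By (8), A2, the monotonicity of $r_N[\cdot]$, and $V\ge1$,
$$T_NV\le\beta V+\alpha_N\Big\{-\beta V+\frac{b\,r_N}{\alpha_N}\mathbb 1_{\{w\le t\}}+\Delta_N(RV)\Big\}\le\beta V+\alpha_N\delta_Nc_N.$$
Adding $c_NT_N1=c_N-\alpha_N\delta_Nc_N$ gives
$$T_N(V+c_N)\le\beta V+c_N\le\kappa_N(V+c_N).\tag{10}$$
The last step holds because $(\beta v+c_N)/(v+c_N)$ is nonincreasing in $v\ge1$.

We also have
$$V+\pi(V)\le\frac{1+\max(\pi(V),c_N)}{1+c_N}\,(V+c_N),\qquad V+c_N\le(1+c_N)V.$$
Combining these with (9) and (10) proves (4).

The left side of (5) tends to zero. Indeed, $r_N\to0$ pointwise, $\pi(RV)=\pi(V)<\infty$, $\lambda(RV)<\infty$ and $\tau_N\to0$. If (5) holds, then $2\varepsilon_N\le\beta<1$. So $\theta=1$ is admissible and gives $c_N=0$, which proves (6). ∎

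### B.3 Proof of Theorem 4

*Part 1.* Necessity is the first part of Lemma 11. For sufficiency, take $W$ and $\beta_0$ from its second part, and an admissible $\theta$. By A1, $c=\Delta_N(RW)/\delta_N$ is finite. Lemma 10 gives
$$T_N(W+c)\le\beta_0W+c\le\frac{\beta_0+c}{1+c}\,(W+c).$$
Since $W+c$ lies between two positive multiples of $V$, the result follows from (9).

*Part 2.* We have $K_N\ge Q_N\ge r_N[t]R_t$. The function $f=V\mathbb 1_{\{w>t\}}$ satisfies $R_tf=R_tV$, so $K_N^kf\ge r_N[t]^kR_t^kV$. Subtract $\pi(f)$, divide by $V\ge1$, and take the supremum over $x$. Since $\|R_t^k\|_V\ge\rho_V(R_t)^k\ge\rho_\star^k$, this gives
$$\|K_N^k-\Pi\|_V\ge r_N[t]^k\rho_\star^k-\pi(V\mathbb 1_{\{w>t\}}).$$
Now let $t\to\infty$.

*Part 3.* Part 2 gives $\rho_N\ge\rho_\star$. For the upper bound take $\theta=1$; Lemma 10 and (9) do not require admissibility. By (9), $\rho_N\le\rho_V(T_N)\le\|T_N^n\|_V^{1/n}$ for every $n\ge1$.

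Fix $t$ and let $G=\mathbb 1_{\{w>t\}}R$. Then $T_N\le G+E_N$, where $E_N=r_N[t]R+(T_N-Q_N)$ is a nonnegative kernel. By (8) and dominated convergence,
$$\|E_N\|_V\le r_N[t]\,\|R\|_V+\Delta_N(RV)\longrightarrow0\qquad(N\to\infty).$$
Since $G^n=R_t^{n-1}G$, we obtain for each fixed $n\ge2$
$$\limsup_{N\to\infty}\rho_N\le\|G^n\|_V^{1/n}\le\big(\|R_t^{n-1}\|_V\|R\|_V\big)^{1/n}.$$
Let $n\to\infty$, and then $t\to\infty$. ∎

### B.4 Proof of Theorem 5

The implication (b) ⇒ (a) is immediate.

*(c) ⇒ (b).* Fix $N$ and an admissible $\theta$. By (1), $P_N\le(N-1)P_2$, so $\|K_N\|_V<\infty$. In particular, $RV\le K_NV/r_N$ is finite everywhere.

Choose $t'\ge t$ so large that $\beta'=\beta+(N-1)\pi(V)/t'<1$. Define a kernel $T$ by $T(x,\cdot)=K_N(x,\cdot)$ if $w(x)>t'$, and $T(x,\cdot)=T_N(x,\cdot)$ otherwise.

- On $\{w>t'\}$, we have $T1=1$. The bound $A_N(x,\cdot)\le(N-1)\pi/w(x)$ gives $TV\le\beta'V$.
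- On $\{w\le t'\}$, Lemma 10 gives $T1\le1-\delta_N\alpha_N[t']$ and $TV\le BV$, with $B=\|K_N\|_V+\pi(V)$.

For $p\in(0,1)$, Hölder's inequality gives $T(V^p)\le(TV)^p(T1)^{1-p}\le\kappa V^p$, where
$$\kappa=\max\big\{(\beta')^p,\ B^p(1-\delta_N\alpha_N[t'])^{1-p}\big\}.$$
For small $p$ we have $\kappa<1$. By Lemma 10, $|K_Nf|\le T|f|$ for every centered $f$ bounded by a multiple of $V^p$. Iterating gives $\|K_N^k-\Pi\|_{V^p}\le\{1+\pi(V^p)\}\kappa^k$.

*(a) ⇒ (c).* We first show that there is a constant $C_N$ such that, for all $f\ge0$,
$$P_2(f^{1/N})\le C_N(P_Nf)^{1/N}.\tag{11}$$
For $a_i\ge0$ we have $1+\sum a_i\le\prod(1+a_i)$. By independence, it follows that $\mathbb E[u/(u+S_n)]\ge r_2[u]^n$. Apply this in (1), with $u=w(x)$ and with $u=w(x)+w(y)\ge w(y)$. We get
$$r_N\ge r_2^{N-1},\qquad A_N(x,\mathrm dy)\ge r_2(y)^{N-2}A_2(x,\mathrm dy).$$
The first bound gives $r_2f^{1/N}\le(r_Nf)^{1/N}$. The second, with Hölder's inequality and $A_2(x,\cdot)\le\lambda$, gives
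$$A_2(f^{1/N})\le(A_Nf)^{1/N}\,\lambda\big(r_2^{-(N-2)/(N-1)}\big)^{(N-1)/N}.$$
Let $F(u)=\lambda(w\le u)$. Then $r_2\ge F(w)/2$, and $\lambda(F(w)\le v)\le v$ for $v\in[0,1]$. Since $(N-2)/(N-1)<1$, the last integral is finite. This proves (11).

Now let $K_N$ be $W$-geometrically ergodic. By Lemma 11, after replacing $W$ by a comparable function, we may assume that $Q_NW\le\beta_0W$ with $\beta_0<1$. Choose $t$ with $r_N[t]>\beta_0$, and set $V=W^{1/N}$. Jensen's inequality gives $RV\le(RW)^{1/N}$. Hence $RV\le(\beta_0/r_N[t])^{1/N}V$ on $\{w>t\}$. Finally, (11) with $f=RW$ gives $K_2V\le C_N(K_NW)^{1/N}\le CV$. ∎

### B.5 Proof of Proposition 6

*Construction.* Let $\ell_j=j^2+2$. The states are a root $o$ and the pairs $(j,i)$ with $j\ge1$ and $1\le i\le\ell_j$. The kernel $R$ moves $(j,i)$ to $(j,i-1)$, where $(j,0)=o$. From $o$, it moves to $(j,\ell_j)$ with probability $4^{-\ell_j}$ and otherwise stays at $o$. Its invariant law satisfies $\pi(j,i)=\pi(o)4^{-\ell_j}$. The function given by $V(o)=1$ and $V(j,i)=2^i$ satisfies $RV=V/2$ away from $o$.

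To make the sublevel sets finite, we use instead
$$V(o)=1,\qquad V(j,i)=2^{i+j-1}.$$
Then $RV\le V/2$ away from $o$, and $RV(o)\le1+\sum_j2^{j-1-\ell_j}\le2$. The stated drift inequality follows.

Put $\tilde w(j,1)=\tilde w(j,\ell_j)=2^j4^{-\ell_j}$, and $\tilde w=V$ at all other states. Then $Z=\pi(1/\tilde w)$ is finite. Set $w=Z\tilde w$ and $\lambda=\pi/w$, which is a probability measure. We have $w\le ZV$, so $\lambda(w^2)=\pi(w)<\infty$. Also $\lambda(j,\ell_j)=\pi(o)2^{-j}/Z$.

*Failure of geometric ergodicity.* Start from $x_j=(j,1)$. With probability at least $\lambda(j,\ell_j)^{N-1}/2$, all candidates equal $(j,\ell_j)$ and one of them is selected. The local step then leads to $(j,\ell_j-1)$.

By (3), the next $\ell_j-2$ global moves are all rejected with probability at least
$$\prod_{i\ge2}\{1+(N-1)2^{-i}/Z\}^{-1}>0.$$
In that case the chain returns to $x_j$. Hence, for some $c>0$ independent of $j$,
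$$K_N^{\ell_j-1}(x_j,x_j)\ge c\,2^{-j(N-1)}.$$
If $K_N$ were $W$-geometrically ergodic, the test function $W\mathbb 1_{\{x_j\}}$ would give $K_N^k(x_j,x_j)\le\pi(x_j)+C\rho^k$ for all $j$ and $k$. Then $c\,2^{-j(N-1)}\le4^{-j^2}+C\rho^{j^2}$, which is false for large $j$. ∎

## C Metropolis rejuvenation kernels

### C.1 Proof of Proposition 8

Let $\xi$ be the proposed increment and $D=|x+\xi|^2-|x|^2$. Then
$$\frac{RV(x)}{V(x)}=\mathbb E[(1\wedge e^{-D/2})e^{\eta D}]+R(x,\{x\}),\qquad R(x,\{x\})=1-\mathbb E[1\wedge e^{-D/2}].$$
Both integrands lie in $[0,1]$. Thus $\|R\|_V\le2$, and A1 holds because $\eta<1/2<1/(2\sigma^2)$.

The variable $D$ has the law of $2|x|\xi_1+|\xi|^2$. As $|x|\to\infty$, this tends to $+\infty$ or $-\infty$, each with probability $1/2$. By dominated convergence, both $RV(x)/V(x)$ and $R(x,\{x\})$ tend to $1/2$.

The sets $\{w\le t\}$ are balls that exhaust $\mathbb R^d$. Hence A2 holds for every $\beta\in(1/2,1)$, and $\rho_\star\le1/2$. Conversely, $R_t^kV(x)\ge R(x,\{x\})^kV(x)$ when $w(x)>t$, so $\rho_\star\ge1/2$. Theorems 3 and 4 complete the proof. ∎

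### C.2 Proof of Proposition 9

We show that, for some $a\in(0,1)$,
$$RV\le CV^{1-a}.\tag{12}$$
The proposal is $y=\mu+\xi$, with $\mu=x-\gamma\nabla U(x)$ and $\xi\sim\mathcal N(0,2\gamma I_d)$. Note that $m\le L$, $\gamma L\le1/2$ and $4\eta\gamma\le\gamma m/2\le1/4$. We have $RV(x)\le\mathbb EV(y)+\mathbb P(\text{rejection})V(x)$, where
$$\mathbb EV(y)=(1-4\eta\gamma)^{-d/2}\exp\{\eta|\mu|^2/(1-4\eta\gamma)\}.$$
Thus $RV$ is locally bounded, and it suffices to treat large $|x|$.

For such $x$, integrating the Hessian along $[0,x]$ gives $\langle\nabla U(x),x\rangle\ge\frac34m|x|^2$ and $|\nabla U(x)|\le L|x|$. Hence $|\mu|^2\le(1-\gamma m)|x|^2$, and $\mathbb EV(y)\le CV(x)^{1-\gamma m/2}$.

To bound the rejection probability, put $v=y-x$, $H_z=\nabla^2U(x+zv)$ and $\bar H=\int_0^1H_z\,\mathrm dz$. By Taylor's formula, the logarithm of the Metropolis ratio is
$$U(x)-U(y)-\frac{|\xi-2v+\gamma\bar Hv|^2-|\xi|^2}{4\gamma}=\int_0^1z\langle v,H_zv\rangle\,\mathrm dz-\frac12\langle\xi,\bar Hv\rangle-\frac\gamma4|\bar Hv|^2.$$
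Let $\zeta=\gamma m^2/(4L)$, and suppose that $|\xi|\le\zeta|x|$. Then $\gamma m|x|/2\le|v|\le5|x|/8$. In particular, $H_z\succeq mI_d$ on the whole segment when $|x|$ is large, and $L|\xi|/2\le m|v|/4$. The logarithm is therefore at least $(\frac12-\frac14-\frac18)m|v|^2$, and the move is accepted. It follows that
$$\mathbb P(\text{rejection})\le\mathbb P(|\xi|>\zeta|x|)\le2^{d/2}e^{-\zeta^2|x|^2/(8\gamma)}.$$
This proves (12).

For each $\beta\in(0,1)$, (12) gives $RV\le\beta V$ outside a compact set, on which $w$ and $RV$ are bounded. So A2 and A1 hold, and (6) gives $\rho_N\to0$.

Suppose now that $w\le CV^p$, and let $\nu=1\wedge(a/p)$. By (3), $r_N\le\{2w/(N-1)\}^\nu+q^{N-1}$. With (12), this gives $r_NRV\le CN^{-\nu}V$. Hence $\varepsilon_N\le\pi(r_NRV)=O(N^{-\nu})$, and $\Delta_N(RV)=O(N^{-\nu})$ for $\theta=1$. By (8) and (9), $\rho_N\le\|T_N\|_V=O(N^{-\nu})$. ∎

## D Proof of Theorem 7

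Drop the index $N$. Let $\bar\alpha=\pi(\alpha)=1-\varepsilon$ and $S=R^{1/2}$, so that $S1=1$. Inner products and norms are those of $L^2(\pi)$.

**Step 1: the Dirichlet form of i-SIR.** The operator $A$ is self-adjoint by (1). It is positive semidefinite because, by (7),
$$\langle f,Af\rangle=(N-1)\int_0^\infty\varphi(v)^{N-2}\pi(fe^{-vw})^2\,\mathrm dv.$$
Since $I-P=\alpha-A$ annihilates constants, $\mathcal E_P(f)\le\min_c\pi(\alpha(f-c)^2)$. In the other direction, (2) gives
$$\mathcal E_P(f)\ge\frac12\iint\alpha(x)\alpha(y)\{f(x)-f(y)\}^2\pi(\mathrm dx)\pi(\mathrm dy)=\bar\alpha\min_c\pi(\alpha(f-c)^2).$$

**Step 2: lower bound on the gap.** For bounded operators, $XY$ and $YX$ have the same spectral radius. We may therefore replace $K$ by $SPS$ and $Q$ by $SrS$, which are both positive semidefinite. Thus $g$ is the bottom of the spectrum of
$$H=I-SrS=I-R+S\alpha S,$$
and $\mathrm{Gap}=\inf_f\{\mathcal E_R(f)+\mathcal E_P(Sf)\}/\mathrm{Var}_\pi(f)$.

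Since $\langle1,H1\rangle=\bar\alpha$, we have
$$\mathcal D(f):=\min_c\langle f-c,H(f-c)\rangle=\mathcal E_R(f)+\min_c\pi(\alpha(Sf-c)^2)=\langle f,Hf\rangle-\frac{\langle Hf,1\rangle^2}{\bar\alpha}.$$
Step 1 gives
$$\bar\alpha\,\mathcal D(f)\le\mathcal E_R(f)+\mathcal E_P(Sf)\le\mathcal D(f).$$
As $\mathcal D(f)\ge g\,\mathrm{Var}_\pi(f)$, we obtain $\mathrm{Gap}\ge\bar\alpha g$.

**Step 3: upper bound on the gap.** Since $\mathrm{Gap}\le1$, we may assume that $g<\bar\alpha$. Choose unit vectors $f_n$ with $\|(H-g)f_n\|\to0$. Along a subsequence, $\pi(f_n)^2$ converges to some $z$.

Apply the Cauchy–Schwarz inequality for the positive semidefinite operator $I-H$ to $f_n$ and $1$. In the limit, $(1-g)^2z\le(1-g)(1-\bar\alpha)$. Hence $z<1$ and $\bar\alpha-gz\le1-z$. Therefore
$$\mathrm{Gap}\le\lim_n\frac{\mathcal D(f_n)}{\mathrm{Var}_\pi(f_n)}=\frac g{\bar\alpha}\cdot\frac{\bar\alpha-gz}{1-z}\le\frac g{\bar\alpha}.$$

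**Step 4: comparison with $\Lambda$.** We have $\langle f,Hf\rangle=\mathcal E_R(f)+\pi(\alpha(Sf)^2)$ and $\mathcal E_R(Sf)\le\mathcal E_R(f)$. Hence $\langle f,Hf\rangle\ge\Lambda\|Sf\|^2$. Since $\Lambda\le\bar\alpha\le1$, we also have
$$\langle f,Hf\rangle\ge\|f\|^2-\|Sf\|^2\ge\Lambda(\|f\|^2-\|Sf\|^2).$$
Adding the two inequalities gives $g\ge\Lambda/2$.

Finally, $0\preceq S\preceq I$ implies $\|f-Sf\|^2\le\mathcal E_R(f)$. Thus $\pi(\alpha(Sf)^2)\le2\pi(\alpha f^2)+2\mathcal E_R(f)$, and $g\le3\Lambda$. ∎
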